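# Bounding the Number and the Cost of Primary Effects in Delete-Free Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selecting fewer primary effects reduces the branching factor of a planner but may force it to produce expensive plans. We determine this tradeoff for delete-free domains in which one selection must serve all goals from a fixed initial state. In a domain with $n$ literals, the best worst-case cost increase attainable with $n^{1+\beta}$ primary effects is a power of $n$, up to a logarithmic factor, for every fixed $\beta>0$. The exponent is an explicit piecewise linear function of $\beta$ with infinitely many pieces. With $bn$ primary effects, for any constant $b\ge5$, the answer is $n/2^{\Theta(\sqrt{\log n})}$. The lower bounds hold for every selection method, whatever its running time, and for every method of discarding operators. The upper bounds come from a simple procedure that reads example plans.

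## 1 Introduction

### 1.1 Primary Effects and Plan Quality

A planner restricted to primary effects inserts an operator only when one of the operator's designated effects is needed. Fink and Yang [1993; 1997] formalized this restriction and measured the resulting loss of plan quality by the *greatest cost increase*. Their selection algorithm first makes each literal a primary effect of its cheapest achiever. It then learns further primary effects until a requested cost increase is met on examples.

The aim of their algorithm is a small selection, and they point out that smallness competes with plan quality. Their 1993 analysis does not bound one quantity in terms of the other. It thus leaves open how much a better algorithm could gain. For instance, could a few well-chosen primary effects per literal guarantee a cost increase of $\sqrt n$, or even $n^{0.99}$?

The closest earlier bounds that we know concern *universal set cover*, in which each element is assigned to a set before the elements to be covered are revealed. This resembles selecting one achiever per literal when operators have neither preconditions nor deletions. Jia *et al.* [2005] proved a lower bound of $\Omega(\sqrt n)$ and an upper bound of $O(\sqrt{n\log n})$ on the resulting loss. Ezra *et al.* [2024] applied the upper bound to all monotone subadditive functions, a class that includes the optimal cost of a delete-free goal. That reduction treats a whole plan as one set, so it does not account for the operators that achieve preconditions. We show that these operators raise the unavoidable loss from about $\sqrt n$ to $n^{1-o(1)}$.

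Related restrictions appear in the removal of redundant operators [Haslum and Jonsson, 2000] and in heuristics that extract relaxed plans from one best supporter per literal [Keyder and Geffner, 2008]. Our lower bounds apply to both, provided that the operators are chosen without knowing the goal.

### 1.2 Overview of the Results

We consider delete-free domains with $n$ literals and a known initial state. A selection may contain $bn$ primary effects, so $b$ is the average number of primary achievers per literal.

First, we find the best cost increase that can be guaranteed when $b$ is a fixed power of $n$. The first four ranges are shown below. Each entry is tight up to a factor of $O(\log n)$, and the first is tight up to a constant.

| range of $b$ | cost increase |
|---|---|
| $n^{1/2}\le b\le n^{O(1)}$ | $n^{1/2}$ |
| $n^{1/5}\le b\le n^{1/2}$ | $n^{2/3}/b^{1/3}$ |
| $n^{1/9}\le b\le n^{1/5}$ | $n^{3/4}/b^{3/4}$ |
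| $n^{1/14}\le b\le n^{1/9}$ | $n^{4/5}/b^{6/5}$ |

Second, for constant $b\ge5$ the best guarantee is $n/2^{\Theta(\sqrt{\log n})}$. Thus no algorithm can guarantee $n^{0.99}$ with a linear number of primary effects, although it is always possible to beat $n$ by more than any power of $\log n$.

The upper bounds for all goals are existence results, since their proofs process an optimal plan for every goal. When $b$ is a fixed power of $n$, the same procedure is also a polynomial-time learner. It needs $O(n/\epsilon)$ example plans to reach error probability $\epsilon$, however many operators the domain has.

## 2 A Motivating Example

### 2.1 Planning Domain

A robot has to equip a workshop. There are $n$ tools, and each literal states that the robot owns one of them. Suppose that a single tool costs 1 and a kit of all tools costs 2. Choosing the cheapest achiever of each literal gives a cost increase of $n/2$. Choosing the kit gives a cost increase of 2. Here the loss is caused by a poor selection.

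In other workshops no small selection is good. Call an operator *retained* if it has a primary effect. A restricted planner uses only retained operators.

**Lemma 1** *Fix $c\ge1$, and let $n$ be sufficiently large. There is a delete-free domain with at most $n$ literals in which every selection of at most $n^{c+1}$ primary effects has cost increase $\Omega(\sqrt n)$ from the empty state.*

**Proof** Take a prime $q$ between $\sqrt n/2$ and $\sqrt n$, and let $D=\lceil 2c\rceil+4$. The literals are the points of $\mathbb F_q^2$. For each polynomial of degree at most $D$, there is an operator of cost 1 with no preconditions whose effects form the graph of the polynomial. There are $q^{D+1}>n^{c+1}$ operators, so one of them is not retained. Take its effects as the goal. Any other operator achieves at most $D$ of these $q$ literals, so a plan of retained operators costs at least $q/D$. □

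This is essentially the known lower bound for universal set cover [Jia *et al.*, 2005], written with the polynomial design of Nisan and Wigderson [1994].

### 2.2 The Problem of Preconditions

The following informal picture explains the new bounds. Suppose that each vendor sells tools one at a time, but only to a customer who owns a particular bundle of parts. If the natural vendor is not retained, the robot has to use many vendors. It then needs many bundles of parts, each of which comes from many further vendors. The losses multiply from layer to layer.

A selection can interrupt this process by retaining all operators of a few vendors. To prevent it, we make the bundles grow by a factor of about $b$ at each step toward the bottom layer. The vendors that can be retained in full in one layer then cover only a small part of the layer above.

If the largest bundles have size $K$, the total loss is about $K\cdot(K/b)\cdot(K/b^2)\cdots$. On the other hand, about $n/K$ bundles suffice to buy their entire layer. The tradeoff is found by balancing these two quantities.

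## 3 Formalizing the Tradeoff

### 3.1 Justified and Supported Plans

An operator $\alpha$ has preconditions $Pre(\alpha)$, effects $Eff(\alpha)$, and a positive cost. A domain is *delete-free* if all preconditions, effects, and goals consist of positive literals. A *selection* specifies a set $Prim(\alpha)\subseteq Eff(\alpha)$ for each operator. Its *size* is $\sum_\alpha|Prim(\alpha)|$.

We use the definitions of Fink and Yang [1993], but none of their theorems. An effect $l$ of a step in a correct plan is *justified* in either of two cases:

- $l$ is a goal and no later step achieves it;
- $l$ is a precondition of a later step that has a justified effect, and no intermediate step achieves it.

A correct plan is *primary-effect justified* if each step has a justified primary effect.

**Definition 1** *Fix an initial state. The* cost increase *of a selection is the least $C\ge1$ such that every achievable goal has a primary-effect justified plan costing at most $C$ times the optimum. It is infinite if no such $C$ exists.*

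**Definition 2** *$C(n,b)$ is the supremum, over delete-free domains with at most $n$ literals and over their initial states, of the least cost increase of a selection of size at most $bn$.*

Both restrictions in Definition 2 are needed for small complete selections to exist in general. Suppose that a selection must serve all initial states. Give a literal $g$ one achiever for each set of $\lfloor n/2\rfloor$ other literals, with that set as its preconditions. Each of these exponentially many operators is indispensable in some state. Suppose instead that deletions are allowed. Introduce one operator for each truth assignment, which sets all propositions accordingly. Then exponentially many operators are indispensable even from one state.

Literals that are initially true can be erased from a delete-free domain. We therefore assume that the initial state is empty.

**Definition 3** *A sequence of operators is* supported *if each precondition of each step is a primary effect of an earlier step. It* supplies *a literal if the literal is a primary effect of some step.*

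Both properties are preserved when the selection is enlarged.

**Lemma 2** *If a supported sequence supplies every literal of a goal $G$, then one of its subsequences is a primary-effect justified plan for $G$.*

**Proof** Scan the sequence backward, keeping a set $H$ of open literals, initially $G$. If the current step $\alpha$ has a primary effect in $H$, keep it and replace $H$ by $(H\setminus Eff(\alpha))\cup Pre(\alpha)$. Otherwise discard it.

Each open literal is always a primary effect of some unscanned step. Hence $H$ is empty at the end, and the kept steps form a correct plan. An open literal is a goal or a precondition of a kept step, and no kept step in between achieves it. By backward induction, the open primary effect of each kept step is justified. □

### 3.2 The Bounds

All logarithms are to base 2.

**Theorem 1** *The following statements hold for sufficiently large $n$.*

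**(a)** *Fix an integer $d\ge1$. Suppose that $b\le n$ and $b^{(d-1)(d+2)/2}\le n\le b^{d(d+3)/2}$, and let*
$$\Phi=\left(\frac{n^d}{b^{d(d-1)/2}}\right)^{1/(d+1)}.$$
*Then $\Omega(\Phi/\log n)\le C(n,b)\le O(\Phi)$, with constants depending only on $d$.*

**(b)** *If $5\le b\le n$, then $C(n,b)=n/2^{\Theta(\sqrt{\log n\,\log b})}$. The lower bound $C(n,b)\ge n/2^{O(\sqrt{\log n\,\log 2b})}$ holds for all $1\le b\le n$.*

**(c)** *Fix $c\ge1$. If $\sqrt n\le b\le n^c$, then $C(n,b)=\Theta(\sqrt n)$.*

*The lower bounds also hold for an unrestricted planner that may use any $bn$ operators chosen before the goal is known.*

At the breakpoints of part (a), a selection of size $n^{1+2/(d(d+3))}$ gives cost increase $O(n^{(d+1)/(d+3)})$.

Part (c) follows from Lemma 1 and the upper bound of part (a) with $d=1$, because $C(n,b)$ does not increase with $b$. We prove the upper bounds of (a) and (b) in Section 4 and the lower bounds in Section 5. For part (a), we write $K=n/\Phi$. The assumptions give
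$$b^{d-1}\le K\le b^d,\qquad \prod_{i=1}^d\frac{K}{b^{i-1}}=\Phi. \tag{1}$$

## 4 Automatically Finding Small Selections

### 4.1 Processing Example Plans

Our procedure takes integer thresholds $\tau_1\ge\dots\ge\tau_d\ge\tau_{d+1}=1$ and a list of correct plans. We write $Lit(P)$ for the set of literals achieved by a plan $P$. The procedure maintains nested sets $A_1\subseteq\dots\subseteq A_{d+1}$. Informally, a literal in a set with a smaller index depends on fewer stored plans.

The *level* of $P$ is the least $j\le d+1$ with $|Lit(P)\setminus A_j|\ge\tau_j$. If there is no such $j$, the level is $d+2$.

```
Select
1. start with no primary effects and with all A_i empty;
2. for each plan P in the list do
3.    j := the current level of P;
4.    if j ≤ d+1 then
5.       for each literal l in Lit(P) \ A_max(1, j−1) do
6.          make l a primary effect of the first operator
               of P that achieves l;
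7.       add Lit(P) to A_j, ..., A_(d+1)
```

**Table 1:** The selection procedure

**Lemma 3**

**[Size]** *At most $n/\tau_j$ plans receive level $j\le d+1$. The selection has size at most $n\left(1+\sum_{i=1}^d\tau_i/\tau_{i+1}\right)$.*

**[Cost]** *If $P$ and all plans processed before it cost at most $t$, then $Lit(P)$ is supplied by a supported sequence of cost at most $t\,(n/\tau_1+\tau_1\tau_2\cdots\tau_d)$.*

**Proof** A plan of level $j\le d+1$ adds at least $\tau_j$ literals to $A_j$, which bounds the number of such plans. Plans of level 1 select at most $n$ effects in total. A plan of level $2\le j\le d+1$ selects fewer than $\tau_{j-1}$ effects, by the minimality of $j$. This proves the size bound.

For the cost bound, we use the following observation. Suppose that a supported sequence supplies those literals of $Lit(P)$ that are not handled in lines 5–6. Then appending $P$ gives a supported sequence that supplies all of $Lit(P)$. Indeed, each precondition of a step of $P$ is either already supplied or is a primary effect of its first achiever in $P$, which precedes that step.

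Let $R$ be the concatenation of the level-1 plans processed so far. By the observation, $R$ is supported and supplies $A_1$. It contains at most $n/\tau_1$ plans. This settles the case in which $P$ has level 1.

Put $N_j=\tau_1\cdots\tau_{j-2}$, with $N_2=1$. We claim that, if $P$ has level $j\ge2$, there is a concatenation $Q$ of at most $N_j$ plans, none processed later than $P$, such that $RQ$ is supported and supplies $Lit(P)$. We use induction on the processing order.

Consider the sets just before $P$ is processed, and let $2\le h\le j-1$. A literal of $Lit(P)$ in $A_h\setminus A_{h-1}$ was put there by an earlier plan of level exactly $h$. There are at most $\tau_{h-1}-1$ such literals, since $h-1<j$. For each of them, append to $R$ the concatenation given by the induction hypothesis for that earlier plan. The result is supported, because the earlier version of $R$ is a prefix of the current one. It supplies $Lit(P)\cap A_{j-1}$.

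Now append $P$ and apply the observation. It also applies when $j=d+2$, since in that case $Lit(P)\subseteq A_{d+1}$. The number of plans appended is at most
$$1+\sum_{h=2}^{j-1}(\tau_{h-1}-1)N_h=1+\sum_{h=2}^{j-1}(N_{h+1}-N_h)=N_j.$$
The claim follows, and $N_j\le\tau_1\cdots\tau_d$ gives the cost bound. □

### 4.2 Choosing the Thresholds

**Proof of the upper bound in Theorem 1(a)** List an optimal plan for each achievable goal, in nondecreasing order of cost. Scanning by cost is the device used in the greedy construction of graph spanners [Althöfer *et al.*, 1993]. By Lemmas 2 and 3, the output of *Select* has cost increase at most $n/\tau_1+\tau_1\cdots\tau_d$.

Let $r=b/(4d)$, which is at least 1 for large $n$, and set
$$\tau_i=\lceil Kr^{d+1-i}/b^d\rceil .$$
By (1), $\tau_{d+1}=1$. Also $\tau_i/\tau_{i+1}\le\lceil r\rceil\le2r$, so the size is at most $n(1+b/2)\le bn$. Finally, $\tau_1\ge K/(4d)^d$, and $\tau_i\le2K/b^{i-1}$ for $i\le d$. The cost increase is therefore at most $((4d)^d+2^d)\Phi$. □

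When $b$ is constant, we need many levels and cannot afford to pay for each of them separately. We avoid this payment by grouping plans of similar cost.

**Proof of the upper bound in Theorem 1(b)** Let $r=\min\{\lfloor(b-1)/2\rfloor,\lfloor\sqrt n\rfloor\}\ge2$. Let $d\ge1$ be the largest integer with $r^{d(d+3)/2}\le n$, and set $\tau_i=r^{d+1-i}$ and $\rho=r^{d/2}$. Then
$$n/\tau_1+\tau_1\cdots\tau_d\le 2n/\rho^2 .$$

*One group.* Consider plans of cost at most $t$ over $n'\le n$ literals. Run *Select*, always taking next an unprocessed plan of least current level. The level of an unprocessed plan can only rise, so the assigned levels are nondecreasing. Hence $A_j=A_{d+1}$ whenever a plan of level $j\le d+1$ is processed.

Such a plan adds some number $g\ge\tau_j$ of new literals to $A_{d+1}$. It selects $g$ effects if $j=1$, and fewer than $\tau_{j-1}\le rg$ otherwise. The selection thus has size at most $rn'$. By Lemma 3, the literals of each plan are supplied at cost at most $2nt/\rho^2$.

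*A base sequence.* Starting from the empty state, repeatedly apply a cheapest applicable operator that achieves a new literal, and make its new literals primary. This selects at most $n$ effects and gives a supported sequence of at most $n$ steps.

For an integer $s$, let $F_s$ be the set of literals reachable by operators of cost at most $\rho^s$. Let $R_s$ be the longest prefix of the base sequence that uses only such operators. Then $R_s$ supplies $F_s$ and costs at most $n\rho^s$.

*Combining the groups.* For each $s$, take an optimal plan for every goal whose optimal cost lies in $(\rho^{s-1},\rho^s]$. These plans achieve only literals of $F_s$. Regard $F_{s-2}$ as initially true, and apply the one-group construction to the literals of $F_s\setminus F_{s-2}$. Each literal belongs to this difference for at most two values of $s$. The union of all the selections therefore has size at most $n+2rn\le bn$.

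A goal of group $s$ is supplied by $R_{s-2}$ followed by the sequence obtained for that group. The whole sequence is supported and costs at most $3n\rho^{s-2}$. By Lemma 2, the cost increase is at most $3n/\rho$. The maximality of $d$ gives $\log n<5d^2\log r$, and $\log r=\Omega(\log b)$. Hence $\log\rho=\Omega(\sqrt{\log n\log b})$. □

### 4.3 Sample and Time Complexities

*Select* never calls a planner. Its running time is polynomial in $n$, $d$, and the total size of the example plans.

**Theorem 2** *Consider any distribution on pairs $(G,P)$, where $P$ is a correct plan for $G$ from the fixed initial state of a delete-free domain. Run* Select *on $m$ independent examples, sorted by cost with ties broken at random. The probability, over the run and a fresh example $(G,P)$, that $G$ has no primary-effect justified plan of cost at most*
$$(n/\tau_1+\tau_1\cdots\tau_d)\cdot\mathrm{cost}(P)$$
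*is at most $(d+1)n/(m+1)$.*

**Proof** We use the leave-one-out argument associated with sample compression [Littlestone and Warmuth, 1986]. Run *Select* on all $m+1$ examples, breaking ties by independent random tags. At most $(d+1)n$ examples receive a level below $d+2$. By symmetry, the fresh example is one of them with probability at most $(d+1)n/(m+1)$.

Otherwise, the fresh example changes nothing, and the output equals the output on the original $m$ examples. Lemmas 2 and 3 then give the required plan. □

With optimal example plans and the thresholds chosen for part (a), the learner selects at most $bn$ effects. After $O(n/\epsilon)$ examples, it attains cost increase $O(\Phi)$ on a fresh goal with probability at least $1-\epsilon$.

## 5 Constructing Hard Domains

### 5.1 Layers and Vendors

Let $\lambda$ be the power of two with $5\log n\le\lambda<10\log n$. The construction has three parameters: an integer $d\ge1$ and powers of two $r\ge1024$ and $k_d\ge8\lambda$. Let $w$ be the largest power of two not exceeding $n/(d+1)$, so that $w\ge n/(4d)$. Define
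$$k_0=8\lambda,\qquad k_i=k_d\,r^{d-i}\quad(1\le i\le d),$$
$$q_i=\frac{w}{k_i},\qquad y_i=\frac{\lambda w}{8k_i^2}\quad(0\le i\le d).$$
We use the construction only when $y_1\ge1$. Since $k_1$ is the largest of the $k_i$, all the $q_i$ and $y_i$ are then positive integers, with $q_i\ge q_1$ and $y_i\ge y_1$.

The literals form disjoint *layers* $L_0,\dots,L_d$. Layer $L_i$ consists of $k_i$ rows of $q_i$ literals each. There are $n^3$ *vendors*. In each layer, vendor $x$ has a *bundle* $B_i(x)\subseteq L_i$ containing one literal from every row. For a set $Y$ of vendors, $B_i(Y)$ denotes the union of their bundles. The operators are as follows.

| operator | preconditions | effects | cost |
|---|---|---|---|
| $start(x)$ | none | $B_0(x)$ | $1$ |
| $get(x,l)$, for $l\in B_i(x)$ and $i\ge1$ | $B_{i-1}(x)$ | $l$ | $1/n$ |

The domain has at most $n$ literals and $n^4$ operators, and its initial state is empty. The goal $B_d(x)$ can be achieved at cost at most 2 by applying all operators of $x$, layer by layer.

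The bundles need two standard properties of random set systems, expansion and sampling; see [Vadhan, 2012]. We prove the versions that we use.

**Lemma 4** *The bundles can be chosen so that the following hold in every layer $i$.*

1. *If $Y$ and $Z$ are disjoint sets of vendors and $|Y|\le y_i$, then*
$$|B_i(Y)|\ge(k_i-\lambda)|Y|,\qquad |B_i(Y)\cap B_i(Z)|\le\lambda(|Y|+|Z|).$$
2. *If $T\subseteq L_i$ and $|T|\le w/32$, then fewer than $16q_i$ vendors $x$ satisfy $|B_i(x)\cap T|\ge k_i/4$.*

**Proof** Let each vendor choose a literal from each row uniformly and independently. Fix a layer and omit its index.

For the first property, fix $Y$ and $Z$, and let $s=|Y|+|Z|\ge1$. Reveal the choices of the vendors in $Y$, and then those in $Z$. Call a choice a *hit* if it repeats an earlier choice of a vendor in $Y$. Given the past, each of the $ks$ choices is a hit with probability at most $y/q=\lambda/(8k)$. The probability of at least $\lambda s$ hits is therefore at most
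$$\binom{ks}{\lambda s}\left(\frac{\lambda}{8k}\right)^{\lambda s}\le\left(\frac e8\right)^{\lambda s}\le n^{-5s}.$$
There are at most $(2n^3)^s$ pairs $(Y,Z)$ for each $s$. So, with probability at least $1-4/n^2$, every pair has fewer than $\lambda s$ hits. The bound for $(Y,\emptyset)$ gives the first inequality, and the bound for $(Y,Z)$ gives the second.

For the second property, fix $T$. The quantity $|B(x)\cap T|$ is a sum of independent indicators, with mean at most $k/32$. By the Chernoff bound, it reaches $k/4$ with probability at most $(e/8)^{k/4}\le2^{-k/4}$. Since $n^3\le2^{k/8}$, the probability that this happens for some $T$ and some $16q$ vendors is at most
$$2^w\left(n^3\,2^{-k/4}\right)^{16q}\le2^{w-2kq}=2^{-w}\le n^{-5}.$$
There are at most $n$ layers, so the total failure probability is less than 1. □

### 5.2 Multiplying the Losses

Fix bundles as in Lemma 4, and then fix an arbitrary set of retained operators. Call a layer $i\ge1$ *light* if at most $rw/256$ retained operators have their effect in $L_i$. Put
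$$\gamma_i=\begin{cases}k_i/(8\lambda)&\text{if layer $i$ is light,}\\ 1/2&\text{otherwise.}\end{cases}$$

**Lemma 5** *For all but at most $rw$ vendors $x$, every correct plan of retained operators for the goal $B_d(x)$ costs at least*
$$\frac12\min\left\{\gamma_1\cdots\gamma_d,\ \ \min_{0\le j\le d}\,y_j\,\gamma_1\cdots\gamma_j\right\},$$
*where the product for $j=0$ is empty.*

**Proof** We first set aside the vendors that may offer a shortcut. Let $E_0=\emptyset$. For $i=1,\dots,d$, let $T_i=B_i(E_{i-1})$, and put a vendor $x$ in $E_i$ if either of the following holds:

- $|B_i(x)\cap T_i|\ge k_i/4$;
- layer $i$ is light, and at least $k_i/4$ of the operators $get(x,l)$ with $l\in B_i(x)$ are retained.

We show by induction that $|T_i|\le w/32$ and $|E_i|\le rq_i/32$. The set $T_1$ is empty. Given the bound on $T_i$, the second property of Lemma 4 and the definition of a light layer give
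$$|E_i|\le16q_i+\frac{rw/256}{k_i/4}=16q_i+\frac{rq_i}{64}\le\frac{rq_i}{32}.$$
For $i<d$, it follows that $|T_{i+1}|\le k_{i+1}rq_i/32=w/32$. In particular, $|E_d|\le rw$.

Now fix $x\notin E_d$ and a correct plan of retained operators for $B_d(x)$. Let $W_i$ be the set of vendors outside $E_i$ whose bundle in layer $i$ is entirely true at the end of the plan. Then $x\in W_d$. We claim that, for $1\le i\le d$,
$$|W_{i-1}|\ge\gamma_i\min\{|W_i|,y_i\}. \tag{2}$$

Choose $Y\subseteq W_i$ of size $\min\{|W_i|,y_i\}$, and let $U=B_i(Y)\setminus T_i$. No vendor of $Y$ is in $E_i$, and $k_i\ge8\lambda$. Hence
$$|U|\ge\left(k_i-\lambda-\tfrac14k_i\right)|Y|\ge\tfrac58k_i|Y|.$$
Each $l\in U$ is achieved by some step $get(z,l)$ of the plan. Since $l\notin T_i$, we have $z\notin E_{i-1}$. The preconditions $B_{i-1}(z)$ of this step are true and remain true, so $z\in W_{i-1}$. Thus $U\subseteq B_i(W_{i-1})$. Each bundle has $k_i$ literals, so $|W_{i-1}|\ge|Y|/2$. This proves (2) for a layer that is not light.

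If the layer is light, the retained operators of vendors in $Y$ achieve at most $k_i|Y|/4$ literals of $U$. The other literals of $U$ belong to $B_i(Z)$, where $Z=W_{i-1}\setminus Y$. By the first property of Lemma 4,
$$\tfrac38k_i|Y|\le|B_i(Y)\cap B_i(Z)|\le\lambda(|Y|+|Z|).$$
Since $\lambda\le k_i/8$, we obtain $|Z|\ge k_i|Y|/(4\lambda)\ge\gamma_i|Y|$. This proves (2).

Finally, by Lemma 4, the bundles of $W_0$ contain at least $\frac12k_0\min\{|W_0|,y_0\}$ literals. These literals are achieved only by *start* operators, each of which achieves $k_0$ literals at cost 1. The plan therefore costs at least $\frac12\min\{|W_0|,y_0\}$. Applying (2) repeatedly, starting from $|W_d|\ge1$, gives the stated bound. □

### 5.3 Choosing the Parameters

A selection of size at most $bn$ retains at most $bn$ operators. Both proofs below use only this fact, which also establishes the last sentence of Theorem 1.

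**Proof of the lower bound in Theorem 1(a)** Let $r$ be the power of two in $[1024db,\,2048db)$. Let $k_d$ be the least power of two that is at least $8\lambda K/b^{d-1}$. By (1), $k_d\ge8\lambda$. Since $d$ is fixed, $k_1=O(\lambda K)$.

If $y_1<1$, then $\lambda w=O(\lambda^2K^2)$, and so $\Phi=n/K=O(\sqrt{n\log n})$. In this case Lemma 1 already gives the bound.

Otherwise we use the layered domain. We have $rw/256\ge bn$, so every layer $i\ge1$ is light and $\gamma_i\ge K/b^{i-1}\ge1$. By (1), $\gamma_1\cdots\gamma_d\ge\Phi$. For $j\ge1$,
$$y_j\,\gamma_1\cdots\gamma_j\ge y_j\gamma_j=q_j/64\ge q_1/64,$$
and also $y_0=q_0/64\ge q_1/64$. Moreover, $q_1=w/k_1=\Omega(\Phi/\log n)$.

Since $rw=O(n^2)$, Lemma 5 applies to some of the $n^3$ vendors. The goal of such a vendor has optimal cost at most 2, while every plan of retained operators costs $\Omega(\Phi/\log n)$. □

**Proof of the lower bound in Theorem 1(b)** Write $\ell=\sqrt{\log n\,\log2b}$. Let $r$ be the power of two in $[2048b,\,4096b)$, and let $h$ be the least positive integer with $r^{h(h-1)/2}\ge n$. Set $d=2h$ and $k_d=8\lambda$.

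We have $h\le2+\sqrt{2\log n/\log r}$, and $\log r=\Theta(\log2b)=O(\log n)$. Hence $d\log r=O(\ell)$, and so
$$k_1=2^{O(\ell)},\qquad 2^{-d}y_1\ge n/2^{O(\ell)}.$$
If $y_1<1$, then $n\le2^{O(\ell)}$, and the claim holds because every cost increase is at least 1. So assume that $y_1\ge1$.

A layer that is not light has more than $rw/256\ge bn/h$ retained operators. Thus at least $h$ of the layers $1,\dots,d$ are light. For these layers $\gamma_i=r^{d-i}$, so
$$\gamma_1\cdots\gamma_d\ge2^{-d}\,r^{0+1+\dots+(h-1)}\ge2^{-d}n\ge2^{-d}y_1.$$
Every other term in the minimum of Lemma 5 is also at least $2^{-d}y_1$. Again $rw=O(n^2)$, so some goal of optimal cost at most 2 requires cost at least $n/2^{O(\ell)}$. □

The proofs give two further facts. First, in the layered domains, every selection of size at most $bn$ suffers the stated loss on all but an $O(1/n)$ fraction of the vendors' goals. Allowing a learner a constant error probability therefore does not help on this distribution.

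Second, the lower bound of part (b) holds with unit costs. If every operator costs 1, Lemma 5 is unchanged, and the optimal cost of $B_d(x)$ is at most $1+2k_1=2^{O(\ell)}$.

## 6 Conclusions

For delete-free domains and a fixed initial state, we have determined how far a method of selecting primary effects can be improved in the worst case. A linear number of primary effects leaves a cost increase of $n^{1-o(1)}$. The exponent then falls along an explicit polygonal curve and reaches $1/2$ at $n^{3/2}$ primary effects. Any further polynomial growth of the selection gains only a constant factor. Since the lower bounds count retained operators, a planner that may use every effect of those operators faces the same tradeoff.

Several gaps remain. Part (a) of Theorem 1 leaves a factor of $\log n$ when $d\ge2$. Part (b) leaves the constant in the exponent undetermined and gives no matching upper bound for $1\le b<5$. Our upper bounds also control only the average number of primary achievers per literal, and we do not know whether they hold for the maximum.

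## References

[Althöfer *et al.*, 1993] Ingo Althöfer, Gautam Das, David Dobkin, Deborah Joseph, and José Soares. On sparse spanners of weighted graphs. *Discrete and Computational Geometry*, 9, 1993.

[Ezra *et al.*, 2024] Tomer Ezra, Stefano Leonardi, Michał Pawłowski, Matteo Russo, and Seeun William Umboh. Universal optimization for non-clairvoyant subadditive joint replenishment. arXiv:2407.15809, 2024.

[Fink and Yang, 1993] Eugene Fink and Qiang Yang. Characterizing and automatically finding primary effects in planning. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 1993.

[Fink and Yang, 1997] Eugene Fink and Qiang Yang. Automatically selecting and using primary effects in planning: theory and experiments. *Artificial Intelligence*, 89, 1997.

[Haslum and Jonsson, 2000] Patrik Haslum and Peter Jonsson. Planning with reduced operator sets. In *Proceedings of the International Conference on AI Planning Systems*, 2000.

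[Jia *et al.*, 2005] Lujun Jia, Guolong Lin, Guevara Noubir, Rajmohan Rajaraman, and Ravi Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In *Proceedings of the ACM Symposium on Theory of Computing*, 2005.

[Keyder and Geffner, 2008] Emil Keyder and Héctor Geffner. Heuristics for planning with action costs revisited. In *Proceedings of the European Conference on Artificial Intelligence*, 2008.

[Littlestone and Warmuth, 1986] Nick Littlestone and Manfred Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[Nisan and Wigderson, 1994] Noam Nisan and Avi Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49, 1994.

[Vadhan, 2012] Salil Vadhan. Pseudorandomness. *Foundations and Trends in Theoretical Computer Science*, 7, 2012.
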